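\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TD}{\mathsf{TD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\Ideal}{\mathsf{Ideal}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bit}{\{0,1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\rA}{\mathsf{A}}
\newcommand{\rB}{\mathsf{B}}
\newcommand{\rE}{\mathsf{E}}
\newcommand{\rF}{\mathsf{F}}
\newcommand{\rP}{\mathsf{P}}
\newcommand{\rQ}{\mathsf{Q}}
\newcommand{\rR}{\mathsf{R}}
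\newcommand{\rT}{\mathsf{T}}
\newcommand{\rY}{\mathsf{Y}}
\newcommand{\rZ}{\mathsf{Z}}
\newcommand{\hY}{\widehat{\mathsf{Y}}}

\title{A Sharp Error Threshold for\\ Single-Run Quantum Inductive Inference of Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a classical source has an $s$-bit description and each of its labels is determined by the earlier data, then all labels can be guessed in turn with $O(s)$ mistakes.
Hiroka, Hsieh, and Shirakawa [2026] extended universal inductive inference to quantum sources at the classical rate.
Their learner is called at one round only, and the call consumes the quantum history.
We show that this restriction cannot be removed, and we determine the error rate that remains achievable without it.

In each of $m$ rounds, our learner receives a quantum register, guesses a bit, and is then shown the bit.
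The source belongs to a known family of $2^s$ sources, which may be entangled across rounds, and a learner told the true source would never err.
As $s\to\infty$ and $m/s\to\infty$, the optimal error rate for the worst such family tends to
\[
  \delta^*=\sin^2(\pi/12)=\frac{2-\sqrt3}{4}\approx 0.067 .
\]
For every family, a computationally unbounded learner makes at most $\delta^*m+\sqrt{sm}$ mistakes in expectation.
Conversely, for every fixed $\delta<\delta^*$ and all $s\le m$, we construct a family on which every learner makes more than $\delta m$ mistakes, except with probability $O(2^{-\Omega(s)})$ for a uniformly chosen source.
These sources are efficiently preparable, have $\poly(s,\log m)$ qubits per round, and never see the guesses.
The learner of Hiroka, Hsieh, and Shirakawa has total error $O(s+\log m)$ on them if each round is tested in a separate run.
We also show that two sources already force $\Omega(m)$ expected mistakes.
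The lower bounds use no computational assumption.
\end{abstract}

\section{Introduction}

A predictor is usually consulted many times on the same stream of data.
It announces a guess, observes the answer, and continues.
The classical theory of induction covers this situation.
Solomonoff's bound on the total prediction error~\cite{Sol64,Sol78} applies to a single run and does not grow with its length.
The simplest instance is the halving algorithm~\cite{BF72,Lit88}.
If one of $2^s$ prediction rules is always correct, then following the majority of the rules that have not yet failed costs at most $s$ mistakes.
The rules may depend on the whole history.

Hiroka, Hsieh, and Shirakawa~\cite{HHS26} recently developed a quantum theory of universal induction.
Their source is a multipartite state generated by an unknown $s$-bit program.
At a random round, the learner receives the earlier registers and extends them by one register.
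A recovery map built from a universal density matrix does this with error $\epsilon$ and failure probability $\delta$ once there are $O(s\epsilon^{-2}\delta^{-1})$ rounds.
They prove that this bound is optimal even for classical sources, so it may appear that quantum data cost nothing extra.

However, their learner is called only once.
Classically this is no restriction, because every call can be made on a copy of the history.
A quantum history cannot be copied, and a guess made now may disturb systems that are needed later.
There is good reason to expect the disturbance to be harmless.
If the labels are perfectly predictable, a good learner is almost always right, and a measurement with an almost certain outcome is gentle~\cite{Win99}.
This leads to our question:
\begin{quote}\itshape
Suppose that every label of a quantum source can be predicted with certainty by someone who knows the source.
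Can a universal learner, guessing at every round of one run, make a vanishing fraction of mistakes?
\end{quote}
The answer is negative.
Each mistake can destroy more information than it reveals, and the resulting loss can sustain itself.
For binary labels, we identify the exact error rate at which this happens.

\subsection{Our Results}

A \emph{labelled source} is a state on $\rR_1\rY_1\cdots\rR_m\rY_m$, where each $\rR_i$ is an $n$-qubit register and each $\rY_i$ is a classical bit.
In round $i$, a \emph{single-run learner} receives $\rR_i$, announces a guess, and then receives $\rY_i$.
Its quantum memory and running time are unrestricted.
The source is \emph{predictable} if some single-run learner never errs on it.
We study learners that know $m$ and a family of $2^s$ predictable sources, but not which member they face.
The universal case is the family of all predictable sources with descriptions shorter than $s$ bits.
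Throughout,
\[
  \delta^*:=\sin^2(\pi/12)=\frac{2-\sqrt3}{4}.
\]

Our main result is that no learner can guarantee an error rate below $\delta^*$.

\begin{theorem}[Lower bound, restated in Theorem~\ref{thm:lower}]\label{thm:intro_lower}
For every $\delta\in(0,\delta^*)$ there are constants $c,C>0$ with the following property.
For all $1\le s\le m$, there is a family of $2^s$ predictable sources such that, on a uniformly chosen member, every single-run learner makes more than $\delta m$ mistakes with probability at least $1-C2^{-cs}$.
The sources have $\poly(s,\log m)$ qubits per round and can be prepared in time $\poly(m)$.
\end{theorem}

Thus a number of hypotheses that does not grow with $m$ is enough to force any rate below $\delta^*$.
Our second result shows that the constant cannot be increased.

\begin{theorem}[Upper bound, restated in Theorem~\ref{thm:upper}]\label{thm:intro_upper}
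For every family of at most $2^s$ predictable sources, there is a computationally unbounded single-run learner that makes at most $\delta^*m+\sqrt{sm}$ mistakes in expectation on each member, whatever the register size.
\end{theorem}

Together, the theorems show that the optimal expected error rate for the worst family tends to $\delta^*$ whenever $s\to\infty$ and $m/s\to\infty$.

\paragraph{Comparison with a single call.}
The task in~\cite{HHS26} is to reproduce a joint state, whereas ours is to guess the realized label.
This difference is not the cause of the lower bound.
Proposition~\ref{prop:onecall} shows that their learner also guesses the labels of a predictable source, provided that each round is tested in its own run.
For predictable sources, the total expected number of mistakes is therefore as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Setting & Mistakes in $m$ rounds & Reference\\
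\midrule
Classical, single run & at most $s$ & \cite{BF72,Lit88}\\
Quantum, one call per run & $O(s)$ & \cite{HHS26} and Proposition~\ref{prop:onecall}\\
Quantum, single run, $1\ll s\ll m$ & $(\delta^*\pm o(1))m$ at worst & Theorems~\ref{thm:intro_lower} and~\ref{thm:intro_upper}\\
\bottomrule
\end{tabular}
\end{center}
In particular, the round complexity bound of~\cite{HHS26} has no single-run counterpart for error rates below $\delta^*$.
No computable function of the description length is a sufficient number of rounds (Corollary~\ref{cor:rounds}).

\paragraph{Few hypotheses.}
A learner can always choose one source blindly and follow its perfect predictor.
On a uniformly chosen source, it then makes no mistake with probability at least $2^{-s}$.
For a sufficiently small constant error rate, nothing does noticeably better.

\begin{theorem}[Optimality of blind choice, restated in Theorem~\ref{thm:blind}]\label{thm:intro_blind}
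For every $s\ge1$ and $\eta>0$ there is $\delta>0$ such that the following holds for all sufficiently large $m$.
There is a family of $2^s$ predictable sources such that, on a uniformly chosen member, every single-run learner makes at most $\delta m$ mistakes with probability at most $2^{-s}+\eta$.
\end{theorem}

For $s=1$, one unknown bit costs $\Omega(m)$ expected mistakes.
Classically it costs at most one.
We leave open the exact threshold for two sources, for registers of constant size, and for larger label alphabets.

\subsection{Related Works}

\paragraph{Quantum inductive inference.}
The closest work is~\cite{HHS26}.
Its lower bound on the number of rounds is classical and permits the error rate to vanish as $m$ grows.
Its hardness results concern efficient learners and assume one-way puzzles.
Our lower bounds are unconditional and are false for classical sources.
Qian and Zhandry~\cite{QZ26} show that an observer of a long classical conversation between quantum parties can impersonate one of them.
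That observer holds only a classical transcript, which a prediction cannot damage.

\paragraph{Online learning and sequential guessing.}
Mistake and regret bounds are known for online learning of quantum states and processes~\cite{ACH18,RCEK24}.
There, the learner receives classical descriptions of tests and classical feedback.
Lumbreras, Terekhov, and Tomamichel~\cite{LTT24} study cumulative disturbance when learning a pure state from independent copies.
Hanson, Katariya, Datta, and Wilde~\cite{HKDW20} study repeated guesses of one variable from quantum side information.
In our problem, the interpretation of a new register depends on quantum information kept from earlier rounds, so damage can propagate.
We are not aware of an earlier linear mistake bound for a bounded number of perfectly predictable sources.

\paragraph{Origins of the techniques.}
Our basic component is modelled on entanglement-based key distribution with privacy amplification~\cite{Ren05}.
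Its analysis follows the sampling method of Bouman and Fehr~\cite{BF10}.
The guesses play a role similar to the certificate in certified deletion~\cite{BI20,BK23}, except that a party who knows the source can produce them without deleting anything.
The use of a martingale to find time scales on which a sequence is nearly homogeneous is familiar from selective prediction~\cite{Dru13,QV19}.
Our learner uses a noisy pretty good measurement~\cite{HW94}.
We analyze it with the information--disturbance identity of Buscemi, Hayashi, and Horodecki~\cite{BHH08} and Frenkel's integral formula~\cite{Fre23}.

\section{Technical Overview}

This section is informal. Complete proofs are in Sections~\ref{sec:prelim}--\ref{sec:lower}.

\subsection{Turning Mistakes into Secrets}

Suppose that the source has one bit $\kappa$ that the learner does not know.
During a window $W$ of rounds, the source sends each uniformly random label in advance, as a qubit in the computational basis.
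At one position $x\in W$, it flips that qubit if $\kappa=1$.
The position is in superposition: the source and the learner share the state proportional to $\sum_{x\in W}\ket{x}\ket{x}$.

A learner who knows $\kappa$ undoes the flip coherently and reads every label.
The shared state survives, so both sides obtain the same random string by measuring it in the Hadamard basis.
A learner who does not know $\kappa$ errs at position $x$ with probability $1/2$.
If its error rate in $W$ is only $\delta$, then its pattern of mistakes carries information about $x$.
This partly collapses the superposition, and part of the Hadamard-basis string is lost to the learner for good.

With many secret bits used in parallel, the loss per secret bit approaches at least
\[
  \KL(\tfrac12\|\delta)=\log_2\frac{1}{2\sqrt{\delta(1-\delta)}} .
\]
For $\delta<1/2$, this exceeds $1$ exactly when $\delta<\delta^*$.
The source can then hash its string to a new secret that is longer than the old one.
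After enough repetitions, the secret is long enough to encrypt all labels in an interval, and the learner can do no better than chance there.

\subsection{A Schedule That Does Not Observe the Learner}

The learner can break one chain of expansions by guessing at random throughout one window.
The source cannot react, since it never sees the guesses.
We therefore arrange the windows on a dyadic tree.
At each node, a constant number of expansions multiplies the key length, and the result is divided between the two halves of the interval.
Part of each key also bypasses the expansions, in case this scale has been spoiled.

A bypass shrinks the key, so we can afford only a bounded number of them.
A martingale estimate shows that this is enough.
For any pattern of mistakes, at most points in time, the local error rate is almost constant on all but a bounded number of scales.
Hence an overall error rate below $\delta^*$ leaves a path along which a secret reaches an interval with few mistakes.
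This is very unlikely, because that interval is encrypted.

\subsection{The Matching Learner}

We track the total conditional entropy of the labels still to come, assuming that the learner performs no further measurement.
Initially it is at most $s$.
Seeing a label decreases it, and measuring can increase it.
The learner weakens the pretty good measurement so that it errs with probability $\delta^*$ even when the label is certain.
We prove that, at this strength, the increase never exceeds the decrease.
Skipping the measurement with probability $\sqrt{s/m}$ then gives enough progress to bound the additional mistakes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notations}

All systems are finite-dimensional, and $\log$ has base two.
We write $S$ for von Neumann entropy, $I$ for mutual information, $D$ for relative entropy, and $\TD(\rho,\sigma):=\frac12\|\rho-\sigma\|_1$, also for subnormalized states.
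The binary entropy is $H_2$, and $\KL(a\|b)$ is the relative entropy between Bernoulli distributions.
For a Hermitian operator $X$, its positive part is $X_+$.
Inverses are taken on supports.
For $e\in\bit^m$ and an interval $W\subseteq[m]$, let $\bar e(W):=|W|^{-1}\sum_{i\in W}e_i$.
Circuits may add and discard qubits, and the gate set contains the NOT, Hadamard, and Toffoli gates.

\subsection{Quantum Information}

Besides strong subadditivity and data processing, we use the gentle measurement lemma~\cite{Win99}: if $\omega$ is subnormalized and $\Pi$ is a projector with $\Tr[(I-\Pi)\omega]\le p$, then $\TD(\omega,\Pi\omega\Pi)\le\sqrt p$.
We also use the following three known results.

\begin{lemma}[Leftover hashing~\cite{Ren05,TSSR11}]\label{lem:hash}
Let $\sum_{k\in\bit^b}\proj{k}\otimes\omega_k$ be a subnormalized state, and put $\omega_{\rQ}:=\sum_k\omega_k$.
Suppose that $\omega_k\le\phi\,\omega_{\rQ}$ for every $k$.
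Let $L$ be an independent uniform $h'\times b$ matrix over $\mathbb F_2$.
Then the joint state of $(Lk,L,\rQ)$ is within trace distance $\frac12\sqrt{2^{h'}\phi}$ of the state in which $Lk$ is replaced by an independent uniform string.
\end{lemma}

\begin{lemma}[Three-matrix inequality~\cite{Lie73,SBT17}]\label{lem:lieb}
Let $\beta_0(t):=\frac{\pi}{2}(\cosh(\pi t)+1)^{-1}$.
For positive definite $X_1,X_2,X_3$,
\[
 \Tr\exp(\ln X_1-\ln X_2+\ln X_3)\le\int_{\mathbb R}\beta_0(t)\Tr\bigl[X_1X_2^{-(1+\mathrm it)/2}X_3X_2^{-(1-\mathrm it)/2}\bigr]\,dt .
\]
\end{lemma}

\begin{lemma}[Frenkel's formula~\cite{Fre23}, see also~\cite{HT24}]\label{lem:frenkel}
For positive semidefinite $X,X'$ with $\mathrm{supp}(X)\subseteq\mathrm{supp}(X')$,
\[
 \Tr[X(\ln X-\ln X')]=\Tr[X-X']+\int_1^\infty\left(\frac{\Tr(X-\gamma X')_+}{\gamma}+\frac{\Tr(X'-\gamma X)_+}{\gamma^2}\right)d\gamma .
\]
\end{lemma}

For a state $\sum_{y\in\bit}\proj{y}_{\rY}\otimes(A_y)_{\rB}$, define
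\begin{align}\label{eq:q}
 \Omega:=A_0+A_1,\qquad \Delta:=A_0-A_1,\qquad \Gamma:=\Omega^{-1/2}\Delta\Omega^{-1/2},\qquad q:=1-\Tr[\Delta\Gamma].
\end{align}
Since $-\Omega\le\Delta\le\Omega$, we have $-I\le\Gamma\le I$ and $0\le q\le1$.
The pretty good measurement $\{(I\pm\Gamma)/2\}$ errs with probability $q/2$.
The next lemma says that, for a given $q$, erasing a uniform label with probability $q$ gives the least conditional entropy, even after noise is added to the label.

\begin{lemma}\label{lem:erasure}
For $v\in(0,1]$, let $\rY^v$ be obtained by flipping $\rY$ independently with probability $(1-v)/2$. Then
\[
 S(\rY^v|\rB)\ge q+(1-q)H_2\left(\frac{1-v}{2}\right).
\]
In particular, $S(\rY|\rB)\ge q$.
\end{lemma}

\begin{proof}
Restrict $\rB$ to the support of $\Omega$.
The blocks of the state on $\rY^v\rB$ are $(\Omega\pm v\Delta)/2$, so
\[
 G(v):=(\ln2)\bigl(1-S(\rY^v|\rB)\bigr)=\frac12\sum_{\pm}\Tr\bigl[(\Omega\pm v\Delta)(\ln(\Omega\pm v\Delta)-\ln\Omega)\bigr].
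\]
Apply Lemma~\ref{lem:frenkel} to $X=\Omega+v\Delta$ and $X'=\Omega$.
Substitute $\gamma=1+v\tau$ in the first integrand and $1/\gamma=1-v\tau$ in the second.
Both integrands vanish for $\tau\ge1$, and we obtain
\[
 \Tr[X(\ln X-\ln\Omega)]=v\Tr\Delta+v^2\int_0^1\left(\frac{\Tr(\Delta-\tau\Omega)_+}{1+v\tau}+\frac{\Tr(-\Delta-\tau\Omega)_+}{1-v\tau}\right)d\tau .
\]
Averaging this identity over $\pm\Delta$ gives
\begin{align}\label{eq:G}
 G(v)=v^2\int_0^1\frac{\psi(\tau)}{1-v^2\tau^2}\,d\tau,\qquad \psi(\tau):=\Tr(\Delta-\tau\Omega)_++\Tr(-\Delta-\tau\Omega)_+ .
\end{align}
The function $\psi$ is convex and $\psi(1)=0$.
Hence $\psi(\tau)/(1-\tau)$ is nonincreasing, whereas $1/(1-v^2\tau^2)$ is nondecreasing.
Chebyshev's integral inequality for the probability density $2(1-\tau)$ yields
\[
 G(v)\le\left(2\int_0^1\psi\right)v^2\int_0^1\frac{1-\tau}{1-v^2\tau^2}\,d\tau
 =\left(2\int_0^1\psi\right)(\ln2)\left(1-H_2\left(\frac{1-v}{2}\right)\right).
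\]
The equality is \eqref{eq:G} in the scalar case $\Omega=\Delta=1$.
Finally, let $\omega_a$ be the eigenvalues of $\Omega$, and write $\Delta$ in an eigenbasis.
By \eqref{eq:G} and the second-order expansion of relative entropy,
\[
 2\int_0^1\psi=\lim_{v\to0}\frac{2G(v)}{v^2}
 =\sum_{a,b}|\Delta_{ab}|^2\,\frac{\ln\omega_a-\ln\omega_b}{\omega_a-\omega_b}
 \le\sum_{a,b}\frac{|\Delta_{ab}|^2}{\sqrt{\omega_a\omega_b}}=1-q .
\]
Here the quotient is $1/\omega_a$ when $\omega_a=\omega_b$, and the inequality holds because the logarithmic mean is at least the geometric mean.
Combining the last two displays proves the lemma.
\end{proof}

\section{Single-Run Quantum Inductive Inference}

We define the task in Section~\ref{sec:def}.
Section~\ref{sec:onecall} treats learners that are called once, and Section~\ref{sec:upper} proves the upper bound for a single run.

\subsection{Definition of Single-Run Inference}\label{sec:def}

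\begin{definition}[Labelled Sources and Single-Run Learners]
A labelled source of length $m$ is a state $\rho$ on $\rR_1\rY_1\cdots\rR_m\rY_m$, where each $\rR_i$ has $n$ qubits and each $\rY_i$ is a classical bit.
A single-run learner has a quantum memory that is initially independent of the source.
In round $i=1,\ldots,m$, it acts as follows:
\begin{enumerate}
 \item Add $\rR_i$ to the memory.
 \item Apply a quantum instrument to the memory and announce its outcome $\hat y_i\in\bit$.
 \item Add the label $y_i$ stored in $\rY_i$ to the memory.
\end{enumerate}
The error pattern is $e:=(\hat y_i\oplus y_i)_{i\in[m]}$, and $\Err:=\sum_ie_i$.
The source is predictable if some single-run learner has $\Err=0$ with probability one.
\end{definition}

In the framework of~\cite{HHS26}, this is a source with $2m$ registers, with the identity instrument on each $\rR_i$ and a computational-basis measurement on each $\rY_i$.
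As there, a \emph{description} of a source is a Turing machine that prints a circuit preparing it.

For a predictable source, some measurement of $\rR_{\le i}\rY_{<i}$ returns $\rY_i$ with certainty. Therefore
\begin{align}\label{eq:predictable}
 S(\rY_i|\rR_{\le i}\rY_{<i})_\rho=0\qquad\text{for all }i\in[m].
\end{align}

\subsection{One Call per Run}\label{sec:onecall}

Let $\mu$ be a labelled source, used as a reference state.
Fix $i$, put $\rB:=\rR_{\le i}\rY_{<i}$, and write $\mu_{\rB\rY_i}=\sum_y\mu_y\otimes\proj y$.
Applying the averaged rotated Petz map for the partial trace over $\rY_i$, and reading the recovered label, implements the measurement
\begin{align}\label{eq:petz}
 M^{(i)}_y:=\int_{\mathbb R}\beta_0(t)\,\mu_{\rB}^{-(1+\mathrm it)/2}\mu_y\,\mu_{\rB}^{-(1-\mathrm it)/2}\,dt
\end{align}
on the support of $\mu_{\rB}$.
This is the label output by the learner of~\cite{HHS26} when $\mu$ is their time-bounded universal density matrix with the labels measured.
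That matrix satisfies $\mu\ge2^{-O(s)}\rho$ for every source $\rho$ with an $s$-bit description that runs within the time bound.

\begin{proposition}\label{prop:onecall}
Let $\rho$ be predictable and suppose that $\mu\ge2^{-\lambda}\rho$.
Let $p_i$ be the probability that the measurement \eqref{eq:petz}, applied to the undisturbed source $\rho$, fails to return $\rY_i$.
Then $\sum_{i=1}^mp_i\le\lambda\ln2$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:lieb} with $X_1=\rho_{\rB\rY_i}$, $X_2=\mu_{\rB}\otimes I$, and $X_3=\mu_{\rB\rY_i}$.
Its right-hand side is $1-p_i$.
The Gibbs inequality $\ln\Tr e^X\ge\Tr[\sigma(X-\ln\sigma)]$ with $\sigma=\rho_{\rB\rY_i}$ gives
\[
 -\log(1-p_i)\le\Tr\bigl[\rho_{\rB\rY_i}(\log\mu_{\rB}-\log\mu_{\rB\rY_i})\bigr]
 =D(\rho_{\rB\rY_i}\|\mu_{\rB\rY_i})-D(\rho_{\rB}\|\mu_{\rB}),
\]
where the equality uses \eqref{eq:predictable}.
For singular operators, restrict $\rB$ to the support of $\mu_{\rB}$, add $\xi I$ to $X_1$ and $X_3$, and let $\xi\to0$.
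By data processing, the right-hand sides sum to at most $D(\rho\|\mu)\le\lambda$.
The claim follows from $p_i\le-\ln(1-p_i)$.
\end{proof}

\subsection{An Information-Theoretic Algorithm for Single-Run Inference}\label{sec:upper}

Put $u:=1-2\delta^*=\sqrt3/2$.
In the notation of \eqref{eq:q}, our learner uses the instrument with Kraus operators $\sqrt{M_0},\sqrt{M_1}$, where
\begin{align}\label{eq:M}
 M_b:=\frac{I+(-1)^bu\,\Gamma}{2}.
\end{align}
Equivalently, it applies the isometry $V:=\sum_b\sqrt{M_b}\otimes\ket b_{\hY}\ket b_{\rE}$, keeps $\rB\hY$, and gives away $\rE$ as its guess.

\begin{lemma}[Disturbance of one guess]\label{lem:disturb}
Consider any state on $\rY\rB\rF$ in which $\rY$ is a classical bit, and define $q$ from its marginal on $\rY\rB$.
After $V$ is applied to $\rB$,
\[
 \Pr[\hY\ne\rY]=\delta^*+\frac{uq}{2}
 \qquad\text{and}\qquad
 I(\rE:\rF|\rB\hY\rY)\le q .
\]
\end{lemma}

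\begin{proof}
The error probability is
\[
 \Tr[A_0M_1]+\Tr[A_1M_0]=\frac{1-u(1-q)}{2}=\delta^*+\frac{uq}2=(1-q)\delta^*+\frac q2 .
\]
Bound the entropy of $\hY\oplus\rY$ by its cross entropy with a Bernoulli$(\delta^*)$ variable.
Since $\delta^*(1-\delta^*)=1/16$, this gives
\begin{align}\label{eq:cross}
 S(\hY|\rY)\le(1-q)H_2(\delta^*)+\frac q2\log\frac1{\delta^*(1-\delta^*)}=(1-q)H_2(\delta^*)+2q .
\end{align}

For each value $y$, purify the conditional state of $\rB\rF$ to a state $\ket{\psi_y}$ on $\rB\rP$, where $\rP$ contains $\rF$.
Given $y$, the state on $\rP\rB\hY\rE$ after $V$ is pure.
For such a state, $I(\rE:\rP|\rB\hY)=I(\rE:\rP)$.
Moreover, $\rE$ and $\hY$ have the same joint marginal with $\rP$. Thus
\begin{align}\label{eq:dual}
 I(\rE:\rF|\rB\hY\rY)\le I(\rE:\rP|\rB\hY\rY)=I(\hY:\rP|\rY)=I(\hY:\rP\rY)-S(\hY)+S(\hY|\rY).
\end{align}
Next purify the label as well, using $\sum_y\sqrt{\Tr A_y}\,\ket{yy}_{\rY\rY'}\ket{\psi_y}$.
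The entropy of $\rP\rY\rY'$ is $S(\Omega)$.
On the outcome $b$, its unnormalized state has the same nonzero eigenvalues as $\sqrt{M_b}\,\Omega\sqrt{M_b}$, and hence as
\[
 \sqrt\Omega\,M_b\sqrt\Omega=\frac{\Omega+(-1)^bu\Delta}{2}.
\]
These are the blocks of the state on $\rY^u\rB$ before the measurement.
Consequently $\hY$ and $\rY^u$ have the same distribution, and
\[
 I(\hY:\rP\rY)\le I(\hY:\rP\rY\rY')=I(\rY^u:\rB)=S(\hY)-S(\rY^u|\rB).
\]
Insert this into \eqref{eq:dual}, and use \eqref{eq:cross} and Lemma~\ref{lem:erasure}:
\[
 I(\rE:\rF|\rB\hY\rY)\le S(\hY|\rY)-S(\rY^u|\rB)\le2q-q=q.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $s\ge1$, and let $\{\rho^T\}_T$ be a family of at most $2^s$ predictable sources of length $m$.
There is a single-run learner with $\E[\Err]\le\delta^*m+\sqrt{sm}$ on every $\rho^T$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
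We first construct a learner for a fixed prior on $T$ and then remove the prior.
We may assume $s\le m$. Set $\gamma:=\sqrt{s/m}$.

Let $\rB_i$ denote everything that the learner holds just before its $i$th guess.
The prior and the earlier steps of the learner determine the joint state of $\rY_i\rB_i$.
Let $q_i$ be its parameter in \eqref{eq:q}.
The learner proceeds as follows:
\begin{enumerate}
 \item Toss a coin that says \emph{skip} with probability $\gamma$.
 \item On \emph{skip}, announce a fresh uniform bit. Otherwise, apply the instrument \eqref{eq:M} for the state of $\rY_i\rB_i$ and announce the outcome.
 \item Keep the coin, the guess, the label, and the remaining quantum state.
\end{enumerate}

For $j\ge i$, let $\rF_{i,j}:=\rY_i\rR_{i+1}\cdots\rY_{j-1}\rR_j$, which is empty when $j=i$.
On the state just before the $i$th guess, define
\[
 \Phi_i:=\sum_{j=i}^mS(\rY_j|\rB_i\rF_{i,j}),\qquad \Phi_{m+1}:=0 .
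\]
Let $\rT$ be a classical register holding $T$. By \eqref{eq:predictable}, the chain rule, and strong subadditivity,
\[
 \Phi_1=\sum_{j=1}^mI(\rT:\rY_j|\rR_{\le j}\rY_{<j})\le I(\rT:\rR_{\le m}\rY_{\le m})\le s .
\]

Since the coin is recorded, $\Phi_{i+1}$ is the average of its values on the two branches.
On \emph{skip}, the value is $\Phi_i-S(\rY_i|\rB_i)$.
On the other branch, the isometry $V$ changes none of the conditional entropies, but $\rE$ is then removed from the conditioning.
This increases the value by
\[
 \sum_{j>i}I(\rE:\rY_j|\rB_i\hY_i\rF_{i,j})\le I(\rE:\rR_{>i}\rY_{>i}|\rB_i\hY_i\rY_i)\le q_i .
\]
The first inequality is the chain rule with the nonnegative terms for the $\rR_j$ omitted.
The second is Lemma~\ref{lem:disturb}.
Lemma~\ref{lem:erasure} gives $S(\rY_i|\rB_i)\ge q_i$, and therefore
\[
 \Phi_{i+1}\le\Phi_i-q_i+(1-\gamma)q_i=\Phi_i-\gamma q_i .
\]
It follows that $\sum_iq_i\le s/\gamma$.
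Using $\frac12=\delta^*+\frac u2$, we obtain
\[
 \E[\Err]=\sum_{i=1}^m\left(\frac\gamma2+(1-\gamma)\left(\delta^*+\frac{uq_i}2\right)\right)
 \le\delta^*m+\frac u2\left(\gamma m+\frac s\gamma\right)=\delta^*m+u\sqrt{sm}.
\]

Finally, the vectors $(\E_{\rho^T}[\Err])_T$ achieved by learners form a convex set, because learners can be mixed.
Suppose that this set missed the open convex set of vectors whose coordinates are all below $\delta^*m+\sqrt{sm}$.
A separating hyperplane would then give a prior under which every learner has $\E[\Err]\ge\delta^*m+\sqrt{sm}$.
This contradicts the last display, since $u<1$.
\end{proof}

\section{Lower Bounds on the Error Rate}\label{sec:lower}

Section~\ref{sec:expander} introduces the components of our sources.
We assemble them to reach the threshold in Section~\ref{sec:sharp}, and we treat small families in Section~\ref{sec:blind}.

\subsection{Definition of Key-Expanding Sources}\label{sec:expander}

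Our sources are generated round by round.
In round $i$, the source draws a uniform label $y_i$ and prepares a qubit $\rZ_i$ in the state $\ket{y_i}$.
The components below apply bit flips, possibly controlled ones, to $\rZ_i$.
These operations commute.
The qubit is then placed in $\rR_i$.
The source makes no other use of $y_i$ before revealing it.

\begin{definition}[Pads and Expanders]
A pad has a window $W$, which is an interval of rounds, and an input $\kappa\in\bit^W$.
In round $i\in W$, it flips $\rZ_i$ if $\kappa_i=1$.

An expander has a window $W$ of length $\ell=2^b$, identified with $\bit^b$, an input $\kappa\in\bit^h$, and an output length $h'$.
It acts as follows:
\begin{enumerate}
 \item In the first round of $W$, prepare $\ell^{-h/2}\sum_{x\in W^h}\ket x_{\rA}\ket x_{\rA'}$. Place $\rA$ in the register of that round and keep $\rA'$.
 \item In each round $i\in W$, controlled on the value $x$ of $\rA'$, add the bit $\bigoplus_{j:x_j=i}\kappa_j$ to $\rZ_i$.
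 \item After the last label of $W$ is revealed, measure $\rA'$ in the Hadamard basis, obtaining $k\in\bit^{bh}$. Draw a uniform $h'\times bh$ matrix $L$ over $\mathbb F_2$ and place it in the next register. Keep the output $Lk$ private, and discard $k$.
\end{enumerate}
\end{definition}

A \emph{network} is a finite collection of pads and expanders together with a seed $T\in\bit^s$.
Windows may overlap.
The input of each component is a fixed substring, either of the seed or of the output of an expander whose window ends before its own begins.
No bit is an input to two components.
A network defines a labelled source $\rho^T$ for each $T$, after the registers are padded to a common size.
Nothing in its preparation depends on the guesses.

\begin{lemma}\label{lem:predictable}
Every source $\rho^T$ defined by a network is predictable.
\end{lemma}

\begin{proof}
A learner that knows $T$ maintains two invariants.
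It knows the input of every component that has started, and each unfinished expander has $\rA\rA'$ in its initial state.
In round $i$, it repeats every flip applied to $\rZ_i$, using $\rA$ instead of $\rA'$ as the control.
Since $\rA$ and $\rA'$ agree in the computational basis, the flips cancel.
The qubit $\rZ_i$ is then in the state $\ket{y_i}$, and each pair $\rA\rA'$ is restored.
When an expander ends, the learner measures $\rA$ in the Hadamard basis and obtains the same $k$ as the source.
It computes $Lk$ as soon as the next register arrives, which is in time for every component that uses this output.
\end{proof}

We next consider a learner that does not know the input of an expander.
We call the input of a component \emph{fresh} if, when its window begins, the input is uniform and independent of all other systems, and it is used only by that component.
Let $\Real$ be the channel in Step~3.
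Let $\Ideal$ be the same channel with $Lk$ replaced by an independent uniform string.
For $\delta\in(0,1)$ and a threshold $\theta>0$, define
\begin{align}\label{eq:pphi}
 p:=\Pr_{x\gets W^h,\ w\gets\bit^W}\Bigl[\sum_{j=1}^hw_{x_j}<\theta\Bigr],
 \qquad
 \phi:=\Pr[\mathrm{Bin}(h,\delta)\ge\theta].
\end{align}
In the following lemma, the inputs of the other components may depend on earlier mistakes.
We need this freedom in a hybrid argument.

\begin{lemma}[Mistakes erase the output]\label{lem:expander}
Run an expander with a fresh input against any single-run learner.
Let $\omega$ be the subnormalized state of all systems just before Step~3, on the event $\bar e(W)\le\delta$, including a classical record of the mistakes.
There is a projector $\Pi$ such that
\[
 \Tr[(I-\Pi)\omega]\le p
 \qquad\text{and}\qquad
 \TD\bigl(\Real(\Pi\omega\Pi),\Ideal(\Pi\omega\Pi)\bigr)\le\tfrac12\sqrt{2^{h'}\phi}.
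\]
Consequently, $\TD(\Real(\omega),\Ideal(\omega))\le2\sqrt p+\frac12\sqrt{2^{h'}\phi}$.
\end{lemma}

\begin{proof}
For $e\in\bit^W$, let $\Pi_e$ project $\rA'$ onto the span of those $\ket x$ with $\sum_je_{x_j}\ge\theta$.
Put $\Pi:=\sum_e\Pi_e\otimes\proj e$.

For the first claim, it suffices to bound the probability that $\sum_je_{x_j}<\theta$ when $\rA'$ is measured in the computational basis, without restricting to the event $\bar e(W)\le\delta$.
Before Step~3, the register $\rA'$ is used only as a control in this basis.
We may therefore measure it immediately after Step~1, obtaining a uniform $x$ independent of $\kappa$.
Fix $x$.
The bits $\nu_i:=\bigoplus_{j:x_j=i}\kappa_j$, for $i$ in the set $\{x_1,\ldots,x_h\}$, are uniform and independent, since they involve disjoint nonempty sets of input bits.
For such an $i$, the pair $(y_i,\nu_i)$ is independent of everything that happened before round $i$.
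It affects the $i$th guess only through $y_i\oplus\nu_i$, which is independent of $y_i$.
Hence $e_i$ is uniform given $x$ and $e_{<i}$.
It follows that $\sum_je_{x_j}$ has the same distribution as $\sum_jw_{x_j}$ in \eqref{eq:pphi}, which proves the first claim.

For the second claim, write $\Pi\omega\Pi=\sum_e\omega_e\otimes\proj e$.
Only patterns with $\bar e(W)\le\delta$ occur.
For each of them, $\Pi_e$ has rank at most $\phi\ell^h$, because $\sum_je_{x_j}$ has distribution $\mathrm{Bin}(h,\bar e(W))$ for uniform $x$.
Every Hadamard basis vector $\ket{\tilde k}$ has amplitudes of modulus $\ell^{-h/2}$.
Thus $\|\Pi_e\ket{\tilde k}\|^2\le\phi$, and so $\Pi_e\proj{\tilde k}\Pi_e\le\phi I$.
Since $\omega_e=\Pi_e\omega_e\Pi_e$, we conclude that
\[
 \langle\tilde k|\omega_e\ket{\tilde k}\le\phi\,\Tr_{\rA'}\omega_e\qquad\text{for all $k$ and $e$}.
\]
This is the hypothesis of Lemma~\ref{lem:hash}, with $\rQ$ consisting of all systems other than $\rA'$.
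The second claim follows.
The final statement follows from the gentle measurement lemma and the triangle inequality.
\end{proof}

\begin{corollary}[Expansion below the threshold]\label{cor:expand}
For every $\delta\in(0,\delta^*)$ there are a rational number $\alpha>1$ and a constant $c_1>0$ such that, in Lemma~\ref{lem:expander} with $h'=\lceil\alpha h\rceil$,
\[
 \TD(\Real(\omega),\Ideal(\omega))\le4\cdot2^{-c_1\min\{h,\ell\}} .
\]
\end{corollary}

\begin{proof}
Since $\delta(1-\delta)<1/16$, we have $\KL(\frac12\|\delta)>1$.
Choose $\beta\in(\delta,\frac12)$ and a rational $\alpha$ with $1<\alpha<\KL(\beta\|\delta)$, and take $\theta:=\beta h$.
The Chernoff bound gives $2^{h'}\phi\le2\cdot2^{-(\KL(\beta\|\delta)-\alpha)h}$.
Put $\zeta:=(\frac12-\beta)/2$.
Hoeffding's inequality, applied first to the density of $w$ and then to the samples $x_j$, gives $p\le\exp(-2\zeta^2\ell)+\exp(-2\zeta^2h)$.
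Substitute both bounds into Lemma~\ref{lem:expander}.
\end{proof}

\subsection{The Sharp Lower Bound}\label{sec:sharp}

We first isolate the deterministic fact that makes the schedule work.
Given a power of two $\ell_0$, put $\ell_d:=2^{-d}\ell_0$ and
\[
 I_{d,a}:=\{a\ell_d+1,\ldots,(a+1)\ell_d\}.
\]
For a round $\tau$, let $a_d(\tau)$ be the index $a$ with $\tau\in I_{d,a}$.

\begin{lemma}[A path with few bad scales]\label{lem:path}
Let $\delta_0,\epsilon>0$ satisfy $\delta:=\delta_0+3\epsilon\le1$.
Let $K,J,N$ be positive integers with $J\ge600K^2/\epsilon^3$ and $N\ge6K/\epsilon$, and let $d^*\le\log\ell_0$.
Suppose that $e\in\bit^{N\ell_0}$ has density at most $\delta_0+\epsilon$.
Then there is a round $\tau$ such that, writing $a_d:=a_d(\tau)$,
\begin{enumerate}
 \item $a_0\ge2K$ and $\bar e(I_{d^*,a_{d^*}})\le\delta$;
 \item for all but at most $J$ depths $d<d^*$, we have $\bar e(I_{d,a_d-j})\le\delta$ for every $j\in[2K]$.
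\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\tau$ uniformly from $[N\ell_0]$, viewed as a cycle, and let $\|\cdot\|$ be the corresponding $L^2$ norm.
The functions $f_d(\tau):=\bar e(I_{d,a_d(\tau)})$ form a nonnegative martingale.
By Doob's maximal inequality,
\begin{align}\label{eq:doob}
 \Pr\Bigl[\max_{d\le d^*}f_d(\tau)>\delta_0+2\epsilon\Bigr]\le\frac{\delta_0+\epsilon}{\delta_0+2\epsilon}\le1-\epsilon .
\end{align}

We compare neighboring intervals by a standard square-function estimate.
Put $g_0:=f_0$ and $g_r:=f_r-f_{r-1}$ for $r\ge1$.
These functions are orthogonal, so $\sum_r\|g_r\|^2\le1$.
Define
\[
 z_d(\tau):=f_d(\tau-\ell_d)-f_d(\tau)=\sum_{r\le d}\bigl(g_r(\tau-\ell_d)-g_r(\tau)\bigr).
\]
The function $g_r$ is constant on the intervals of depth $r$.
Hence the $r$th summand vanishes outside the first $2^{r-d}$ fraction of each such interval, where it is the difference of two neighboring values of $g_r$.
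Its norm is therefore at most $2\cdot2^{(r-d)/2}\|g_r\|$.
Young's convolution inequality gives
\[
 \sum_{d\le d^*}\|z_d\|^2\le\left(\frac{2}{1-2^{-1/2}}\right)^2\sum_r\|g_r\|^2\le50 .
\]

Call $d$ \emph{rough} at $\tau$ if $|f_d(\tau-j\ell_d)-f_d(\tau)|>\epsilon$ for some $j\in[2K]$.
In that case $\sum_{j=0}^{2K-1}|z_d(\tau-j\ell_d)|>\epsilon$, which has probability at most $4K^2\|z_d\|^2/\epsilon^2$.
The expected number of rough depths is thus at most $200K^2/\epsilon^2$.
By Markov's inequality, there are more than $J$ of them with probability at most $\epsilon/3$.
Also, $\Pr[a_0(\tau)<2K]=2K/N\le\epsilon/3$.

These two probabilities and \eqref{eq:doob} sum to less than one, so some $\tau$ avoids all three events.
For this $\tau$ we have $a_d\ge2K$ at every depth, so none of the shifts by $j\ell_d$ wraps around the cycle.
Both conclusions follow.
\end{proof}

\begin{theorem}\label{thm:lower}
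For every $\delta_0\in(0,\delta^*)$ there are constants $c,C>0$ such that the following holds for all $1\le s\le m$.
There are predictable sources $\{\rho^T\}_{T\in\bit^s}$ of length $m$ such that every single-run learner satisfies
\[
 \Pr[\Err\le\delta_0m]\le C2^{-cs},
\]
where $T$ is uniform.
The register size is at most $Cs^2(\log2m)^C$.
One Turing machine, depending only on $\delta_0$, prints a circuit preparing $\rho^T$ from $(m,T)$ in time $\poly(m)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a network and show that every pattern with few mistakes lets a key reach a pad on which there are few mistakes.
We then show that this event is unlikely.

\paragraph{Parameters.}
Put $\epsilon:=(\delta^*-\delta_0)/4$ and $\delta:=\delta_0+3\epsilon<\delta^*$.
Take $\alpha$ and $c_1$ from Corollary~\ref{cor:expand}.
Fix an integer $K$ with $\alpha^K\ge8$, and put
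\[
 J:=\lceil600K^2/\epsilon^3\rceil,\qquad N_0:=\lceil6K/\epsilon\rceil,\qquad h_0:=2\left\lfloor\frac{s}{4N_08^J}\right\rfloor .
\]
We may assume $h_0\ge\max\{64,6/c_1\}$.
Otherwise $s$ is bounded by a constant, and for large $C$ the theorem holds for the empty network.

Let $\ell_0$ be the largest power of two not exceeding $m/N_0$, and let $N:=\lfloor m/\ell_0\rfloor$.
Then $N_0\le N<2N_0$ and $\ell_0>s/(2N_0)\ge h_0$.
Let $d^*$ be the least $d$ with $\ell_d\le h_0(d+1)$.
Then $d^*\ge1$, and minimality gives
\begin{align}\label{eq:lengths}
 \ell_d>h_0(d+1)\quad(d<d^*),\qquad \frac{h_0(d^*+1)}4\le\ell_{d^*}\le h_0(d^*+1).
\end{align}
In particular, $d^*\le\log\ell_0$.

\paragraph{The network.}
We build a forest.
Each node has a type $(d,a,j)$ with $0\le j\le J$ and holds a key of length
\[
 h(d,j):=h_0(d+1)8^{J-j}.
\]
Different nodes may have the same type.
There is one root of type $(0,a,0)$ for each $a$ with $2K\le a<N$.
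The keys of the roots are disjoint substrings of $T$, which is possible because $Nh_08^J\le s$.
A node of type $(d,a,j)$ uses its key as follows:
\begin{enumerate}
 \item \emph{Chain.} If $d<d^*$, the first half of the key enters a chain of $K$ expanders with windows $I_{d,a-2K},\ldots,I_{d,a-K-1}$, in this order.
 Each maps $h$ bits to $\lceil\alpha h\rceil$ bits and passes its whole output to the next.
 The last output has at least $4h(d,j)\ge2h(d+1,j)$ bits.
 It supplies the keys of two children, of types $(d+1,2a,j)$ and $(d+1,2a+1,j)$.
 \item \emph{Bypass.} If $d<d^*$ and $j<J$, the second half of the key directly supplies two more children, of types $(d+1,2a,j+1)$ and $(d+1,2a+1,j+1)$.
 This is possible because $2h(d+1,j+1)\le h(d,j)/2$.
 \item \emph{Pad.} If $d=d^*$, the first $\ell_{d^*}$ bits of the key are the input of a pad on $I_{d^*,a}$.
 The key is long enough by \eqref{eq:lengths}.
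\end{enumerate}
The chain of a node ends in round $(a-K)\ell_d=(2a-2K)\ell_{d+1}$.
By induction, the key of every node of type $(d,a,j)$ is available after round $(a-2K)\ell_d$, before it is first used.
We have therefore defined a network, and its sources are predictable by Lemma~\ref{lem:predictable}.

There are at most $N4^d$ nodes of depth $d$.
At most $(d+1)^J$ nodes share a pair $(d,a)$, since such a node is determined by the depths of its at most $J$ bypasses.
Each round thus lies in the windows of $O((\log m)^{J+1})$ expanders.
Each of them has input and output length $O(s\log m)$ and sends $O(s^2\log^3m)$ qubits, including its matrix.
This proves the bound on the register size.
The preparation uses only Hadamard gates, reversible classical computation, and measurements, and a measurement can be implemented by copying to a discarded qubit.
Hence an exact circuit can be printed in time $\poly(m)$.

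\paragraph{Few mistakes let a key reach a pad.}
Given an error pattern $e$, we define two notions recursively.
A component is \emph{live} if its input comes from the seed or from an expander that fires.
A component \emph{fires} if it is live and its window $W$ satisfies $\bar e(W)\le\delta$.

We claim that some pad fires whenever $\Err\le\delta_0m$.
Since $m<(N+1)\ell_0$, the density of $e$ on the first $N\ell_0$ rounds is at most $\delta_0(1+1/N)\le\delta_0+\epsilon$.
Take $\tau$ from Lemma~\ref{lem:path}.
Start at the root of type $(0,a_0(\tau),0)$, and descend through nodes whose second coordinate at depth $d$ is $a_d(\tau)$.
Use the bypass at the at most $J$ exceptional depths, and use the chain at all other depths.
By induction, all expanders in the chains that we use fire.
The final pad is therefore live, and it fires by the first conclusion of the lemma.

\paragraph{A pad is unlikely to fire.}
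List the expanders in the order in which they perform Step~3, breaking ties in a fixed way.
In hybrid $r$, each of the first $r$ expanders uses $\Ideal$ instead of $\Real$ if it fires.
Hybrid $0$ is the true experiment.

Hybrids $r-1$ and $r$ differ only in Step~3 of the $r$th expander, and only if it fires.
Whether this expander is live is determined before its window begins.
If it is live, its input is a substring of the seed or of a uniform string produced by $\Ideal$, because any expander that feeds it comes earlier in the list.
That string is independent of the event of being live, and the substring is used nowhere else.
Thus the input is fresh conditioned on this event, and Corollary~\ref{cor:expand} bounds the distance between the two hybrids.

An expander at depth $d$ has $\min\{h,\ell\}\ge h_0(d+1)/2$.
The distributions of $e$ in the first and last hybrids are therefore at statistical distance at most
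\begin{align}\label{eq:hybrid}
 \sum_{d\ge0}N4^dK\cdot4\cdot2^{-c_1h_0(d+1)/2}\le8NK\,2^{-c_1h_0/2},
\end{align}
where we used $c_1h_0\ge6$.

In the last hybrid, the input of a pad is likewise fresh conditioned on the pad being live.
In each round of its window, the guess then depends on $(y_i,\kappa_i)$ only through $y_i\oplus\kappa_i$.
The error bits in this window are consequently independent and uniform.
Since $\delta<1/4$, Hoeffding's inequality shows that the pad fires with probability at most $\exp(-\ell_{d^*}/8)$.
By \eqref{eq:lengths} and $h_0\ge64$, some pad fires with probability at most
\begin{align}\label{eq:pads}
 N4^{d^*}\exp\bigl(-h_0(d^*+1)/32\bigr)\le N\exp(-h_0/32).
\end{align}
In the true experiment, $\Pr[\Err\le\delta_0m]$ is at most the sum of \eqref{eq:hybrid} and \eqref{eq:pads}.
Since $N<2N_0$ and $h_0=\Omega(s)$, this proves the theorem.
\end{proof}

\begin{corollary}[No computable round complexity]\label{cor:rounds}
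Let $0<\delta<\delta^*$, and let $r:\mathbb N\to\mathbb N$ be computable.
For every sufficiently large $s$ there are $m\ge r(s)$, $n=\poly(\log m)$, and $t=\poly(m)$ with the following property.
Every single-run learner has $\E[\Err]>\delta m$ on some predictable source of length $m$ with $n$-qubit registers and a description of at most $s$ bits that runs in time $t$.
\end{corollary}

\begin{proof}
Fix $\delta_0\in(\delta,\delta^*)$ and a constant $s_0$ with $(1-C2^{-cs_0})\delta_0>\delta$.
Fix a program for $r$.
Let $m$ be the maximum of $s$, $s_0$, $r(s)$, and the running time of this program on $s$.
Apply Theorem~\ref{thm:lower} with seed length $s_0$.
Every learner has $\E[\Err]>\delta m$ on some member of the family.
Each member is described by a fixed program, the integer $s$, and the seed.
This description has $O(\log s)\le s$ bits and runs in time $\poly(m)$.
\end{proof}

\subsection{Few Hypotheses}\label{sec:blind}

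\begin{theorem}\label{thm:blind}
For every integer $s\ge1$ and every $\eta>0$ there is $\delta_0>0$ such that the following holds for all sufficiently large $m$.
There are predictable sources $\{\rho^T\}_{T\in\bit^s}$ of length $m$ such that, for uniform $T$, every single-run learner satisfies
\[
 \Pr[\Err\le\delta_0m]\le2^{-s}+\eta .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
We use one expander to turn $T$ into a longer seed for Theorem~\ref{thm:lower}.
Let $c,C$ be the constants of that theorem for the rate $1/20<\delta^*$.
Let $\xi>0$ be a small constant to be fixed at the end.
Choose $s'$ with $C2^{-cs'}\le\xi$, and then choose $\delta_0\in(0,1/40]$ with $\sqrt{2^{s'}s\delta_0}\le\xi$.

Assume $m\ge2s'$, and let $\ell$ be the power of two with $m/4<\ell\le m/2$.
On $W:=[\ell]$, place one expander with input $T$ and output length $s'$.
On the remaining $m-\ell$ rounds, place the network of Theorem~\ref{thm:lower}, with this output as its seed.
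The resulting sources are predictable by Lemma~\ref{lem:predictable}.

If $\Err\le\delta_0m$, then $\bar e(W)\le4\delta_0$ and there are at most $(m-\ell)/20$ mistakes after $W$.
Apply Lemma~\ref{lem:expander} with $\delta=4\delta_0$ and $\theta=1$, obtaining $\omega$ and $\Pi$.
The positions $x_1,\ldots,x_s$ are distinct except with probability $s^2/\ell$.
Hence the quantities in \eqref{eq:pphi} satisfy
\[
 p\le2^{-s}+4s^2/m,\qquad \phi\le4s\delta_0,\qquad \tfrac12\sqrt{2^{s'}\phi}\le\xi .
\]
Let $0\le\Lambda\le I$ be the effect of applying $\Real$, running the remaining rounds, and observing at most $(m-\ell)/20$ mistakes in them.
If $\Ideal$ is used instead, the new seed is uniform and independent of the learner's memory, so Theorem~\ref{thm:lower} bounds the probability of this event by $\xi$.
Lemma~\ref{lem:expander} therefore gives $\Tr[\Lambda\Pi\omega\Pi]\le2\xi$.
By the triangle inequality for the Hilbert--Schmidt norm,
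\begin{align*}
 \sqrt{\Pr[\Err\le\delta_0m]}\le\bigl\|\sqrt\Lambda\sqrt\omega\bigr\|_2
 &\le\bigl\|\sqrt\Lambda\,\Pi\sqrt\omega\bigr\|_2+\bigl\|(I-\Pi)\sqrt\omega\bigr\|_2\\
 &\le\sqrt{2\xi}+\sqrt{2^{-s}+4s^2/m}.
\end{align*}
For sufficiently small $\xi$ and all sufficiently large $m$, the square of the last expression is at most $2^{-s}+\eta$.
\end{proof}

\end{document}
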